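# The Errors of Weak Local Best Chebyshev Approximations by Analytic Families on an Interval

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

In nonlinear Chebyshev approximation, a "zero in the convex hull" condition does not guarantee a local minimum. Andreassen and Watson [1] showed that, under mild assumptions, it characterizes the *weak local best approximations*, those from which there is no open cone of descent directions. True local best approximations have only countably many different errors, since each such error is the minimum over the feasible points of a ball with rational center and radius. We ask here how much of this survives the weakening. Can the errors of the weak local best approximations to a single function fill an interval?

For real analytic families on an interval there is an exact answer. Suppose that there are $n$ parameters and, for the moment, no constraints, and put

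$$k=\lfloor (n+1)/2\rfloor .$$

If $n\le 4$, the errors form a set of measure zero for every continuous function $f$. If $n\ge5$, they do so whenever $f\in C^k$, but they can fill an interval when $f$ belongs to every Hölder class $C^\mu$ with $\mu<k$, even if the family is polynomial. The positive results extend to the constrained problems described below, at points where a constraint qualification holds. For even $n\ge 4$ they become false if the family is only infinitely differentiable. The proofs use the fact that $x$ is a single variable, and nothing is claimed for multivariate approximation.

These are theorems of Sard type. For a smooth function of $n$ variables, $n$ derivatives are needed in general (Whitney [14]). The closest results known to us concern extrema of smooth families, and are due to Rifford [13] and to Barbet, Dambrine, Daniilidis and Rifford [2]; see also Yomdin and Comte [16]. For a one-dimensional index manifold the theorem of [2] requires $2n+1$ derivatives, although it does not require any part of the data to be analytic. For distance functions from compact sets, Ferry [9] and Fu [10] showed that no smoothness is needed in dimensions up to three. Our coverings use Yomdin's method of polynomial approximation [15]. A direct application of that method would require $n+1$ derivatives, one for each extremal point. The main step, Lemma 3, halves this number.

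Let $G\subset\mathbb R^n$ be open, and let $\phi(x,\alpha)$ and $c_j(x,\alpha)$, $j=1,\dots,m$, be real analytic on an open set containing $[a,b]\times G$. Given $f,g_1,\dots,g_m\in C[a,b]$, put $r=f-\phi$ and $p_j=c_j-g_j$. The problem is to minimize $\|r(\alpha)\|=\max_x|r(x,\alpha)|$ over

$$\Omega=\{\alpha\in G\mid p_j(x,\alpha)\ge0,\ j=1,\dots,m,\ x\in[a,b]\}.$$

The case $m=0$ is allowed. As in [1], $v_0$ and $v_j$ denote the gradients of $\phi$ and $p_j$ with respect to $\alpha$, $B_0$ is the set where $|r|=\|r\|$, and $B_j$ is the set where $p_j=0$. The *error rows* at $\alpha$ are the vectors $\operatorname{sign}r(x,\alpha)\,v_0(x,\alpha)$, $x\in B_0$. The *constraint rows* are the vectors $v_j(x,\alpha)$, $x\in B_j$, $j\geq 1$.

**DEFINITION 1.** $\alpha\in\Omega$ is *regular* if zero is not a convex combination of constraint rows.

**DEFINITION 2.** $\alpha\in\Omega$ is *stationary* if zero is a convex combination of error rows and constraint rows in which the error rows have positive total weight.

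*Remark 1.* By [1, Theorem 1 and the remark following it], a regular weak local best approximation is stationary. Conversely, let $\Omega=\mathbb R^n$. If zero is a convex combination of at most $n+1$ nonzero error rows, then $\alpha$ is a weak local best approximation [1, Theorem 2].

*Remark 2.* Regularity holds if $\Omega$ is convex with nonempty interior and no constraint row vanishes. Indeed, each constraint row then has a nonnegative inner product with $\beta-\alpha$ for all $\beta\in\Omega$, and hence a positive one when $\beta$ is an interior point.

We write $E=\{\|r(\alpha)\|\mid \alpha\text{ is stationary}\}$, and $\mathcal H^\mu$ for $\mu$-dimensional Hausdorff measure. The letter $C$ denotes constants which are independent of the small parameters $\varepsilon,\eta,\delta$.

## 2. THE INEQUALITY CONSTRAINT PROBLEM

**THEOREM 1.** *Let $\phi,c_1,\dots,c_m$ be analytic as above, and let $k=\lfloor(n+1)/2\rfloor$.*

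(i) *If $f,g_1,\dots,g_m$ are continuous, then $\mathcal H^{k/2}(E)=0$.*

(ii) *If they belong to $C^s[a,b]$ for an integer $s\ge2$, then $\mathcal H^{k/s}(E)=0$.*

*In particular, the errors of the regular weak local best approximations have Lebesgue measure zero if $n\le4$, or if $f,g_1,\dots,g_m\in C^k[a,b]$.*

We put $s=2$ in case (i). The proof rests on three lemmas, of which the first is a form of a known result.

**LEMMA 1.** *Let $Q$ be a compact subanalytic set, let $\mathcal F$ be a finite-dimensional space of functions analytic near $Q$, and let $l,l'\ge0$ be integers. There is a constant $C$ with the following property. For any $F_1,\dots,F_l,W_1,\dots,W_{l'}\in\mathcal F$, the set*

$$S=\{P\in Q\mid |F_i(P)|\le1,\ i=1,\dots,l\}$$

*is a union of at most $C$ pieces, such that any two points $\bar P,\tilde P$ of one piece are joined by a rectifiable path in $S$ along which*

$$\sum_i\int|dF_i|+\sum_j\int|dW_j|\le C\Big(1+\sum_j|W_j(\tilde P)-W_j(\bar P)|\Big).$$

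*Proof.* Kurdyka and Parusiński [12] prove the following. A subset of $\mathbb R^M\times\mathbb R^p$ definable in an o-minimal structure has a finite partition such that, in every fibre over $\mathbb R^p$ of every part, any two points are joined by a path of length at most a fixed multiple of their distance.

The globally subanalytic sets form an o-minimal structure [7]. Apply the theorem to the family of graphs $\{(P,F(P),W(P))\mid P\in S\}$, taking as parameters the coefficients of the $F_i$ and $W_j$ in a basis of $\mathcal F$. The coordinates $P$ and $F(P)$ are uniformly bounded, and the result follows. ∎

We now put the problem in a more symmetric form. Let $z=(\alpha,t)\in\mathbb R^{n+1}$ and $e=(0,\dots,0,1)$. The conditions $\alpha\in\Omega$, $\|r(\alpha)\|\le t$ read

$$f\le t+\phi,\qquad -f\le t-\phi,\qquad g_j\le c_j\qquad\text{on }[a,b].$$

Choose $q$ of these inequalities, where $1\le q\le n+1$ and repetitions are allowed, and write them as $f_i(x)\le Y_i(x,z)$, $i=1,\dots,q$. Primes will denote derivatives with respect to $x$, and $\nabla$ the gradient with respect to $z$. For $P=(x_1,\dots,x_q,z)$ put

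$$u_i=\nabla Y_i(x_i,z),\qquad u_i'=\nabla Y_i'(x_i,z).$$

Let $Z$ be the set of all $P\in[a,b]^q\times G\times\mathbb R$ such that

(a) $f_i\le Y_i(\cdot,z)$ on $[a,b]$, with equality at $x_i$, for each $i$;

(b) $u_1,\dots,u_q$ are linearly independent, and $e=\sum\lambda_iu_i$ with all $\lambda_i>0$.

By Carathéodory's theorem for cones, $E\setminus\{0\}$ is contained in the union of the finitely many sets $t(Z)$ obtained in this way.

In proving that $t(Z)$ is null, we may split $Z$ into countably many subsets and treat each separately. By Lindelöf's theorem we may also confine such a subset to an arbitrarily small neighborhood of one of its points $P^0$. We keep the name $Z$ after these reductions. In particular, we assume that each $x_i$ either equals a fixed endpoint throughout $Z$, or lies in $(a,b)$ throughout $Z$. In the latter case we call $i$ *interior*.

In case (ii), condition (a) gives $Y_i'(x_i,z)=f_i'(x_i)$ for interior $i$. After a further splitting, the set $D$ of interior indices for which also $Y_i''(x_i,z)=f_i''(x_i)$ is the same at all points of $Z$.

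Still in case (ii), consider a subinterval of $[a,b]$ of length at most $C\varepsilon$. Let $T_i$ be the Taylor polynomial of degree $s$ of $f_i$ at one of its points, and put $R_i=Y_i(x_i,z)-T_i(x_i)$. At the points of $Z$ with $x_i$ in this subinterval,

$$|R_i|\le\eta\varepsilon^s,\qquad |R_i'|\le\eta\varepsilon^{s-1}\ \ (i\text{ interior}),\qquad |R_i''|\le\eta\varepsilon^{s-2}\ \ (i\in D).\tag{2.1}$$

Here $\eta=\eta(\varepsilon)>0$ is independent of the subinterval and tends to zero with $\varepsilon$. We also have the identities

$$u_i\cdot dz=dR_i-R_i'\,dx_i,\qquad u_i'\cdot dz=dR_i'-R_i''\,dx_i.\tag{2.2}$$

**LEMMA 2.** *If $q\le k$, then $\mathcal H^{k/s}(t(Z))=0$.*

*Proof.* Take a small closed cube about $P^0$ on which the $u_i$ are independent. Let $Q$ be the part of it where $e\in\operatorname{span}\{u_i\}$ and the noninterior $x_i$ have their fixed values. We may assume that $Z\subset Q$. Along any path in $Q$,

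$$|dt|\le C\sum_i|u_i\cdot dz|.\tag{2.3}$$

*Case* (ii). Cover $[a,b]^q$ by $O(\varepsilon^{-q})$ boxes of side $\varepsilon$. For a box containing the point $x^*$, apply Lemma 1 with no $W_j$, taking for the $F$'s the functions

$$(x_i-x_i^*)/\varepsilon,\qquad R_i/(\eta\varepsilon^s),\qquad R_i'/(\eta\varepsilon^{s-1})\ \ (i\text{ interior}).$$

These lie in a finite-dimensional space independent of $\varepsilon$ and of the box. By (2.1), $S$ contains the part of $Z$ over the box. By (2.2) and (2.3), $t$ varies by at most $C\eta\varepsilon^s$ on each piece of $S$.

Thus $t(Z)$ is covered by $O(\varepsilon^{-k})$ intervals of length $C\eta\varepsilon^s$. The sum of the $(k/s)$th powers of their lengths is $O(\eta^{k/s})$, which tends to zero.

*Case* (i). Subtract the same large multiple of $x^2$ from $f_i$ and $Y_i$, so that $Y_i(\cdot,z)$ is concave on $[a,b]$ for all $z$ occurring in $Q$. This changes neither $Z$ nor $u_i$. In what follows, $Y_i$ and $Y_i'$ are evaluated at $(x_i,z)$. Define, on $\mathbb R$,

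$$\hat f_i(x)=\inf_{P\in Z}\{Y_i+Y_i'\cdot(x-x_i)\},\qquad f_i^*(\xi)=\max_x\{\hat f_i(x)-\tfrac12(x-\xi)^2\}.$$

The function $\hat f_i$ is finite and concave, and $\hat f_i\ge f_i$ on $[a,b]$. Hence, for $P\in Z$, it has the value $Y_i$ and the supergradient $Y_i'$ at $x_i$. Its Moreau envelope $f_i^*$ has a derivative with Lipschitz constant 1.

Introduce the analytic functions $\xi_i=x_i-Y_i'$ and $y_i=Y_i-\frac12(Y_i')^2$ of $P$. For $P\in Z$, the maximum defining $f_i^*(\xi_i)$ is attained at $x_i$, so that

$$y_i=f_i^*(\xi_i),\qquad Y_i'=(f_i^*)'(\xi_i)\qquad\text{on }Z.$$

Moreover, for any polynomial $T$ we have the identity

$$u_i\cdot dz=d\big(y_i-T(\xi_i)\big)-\big(Y_i'-T'(\xi_i)\big)\,d\xi_i.\tag{2.4}$$

Fix $\eta\in(0,1)$, and cover the bounded range of $\xi_i$ by dyadic intervals of length $\varepsilon$. Call an interval *good* if some $T$ of degree at most two satisfies

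$$|f_i^*-T|\le\eta\varepsilon^2,\qquad |(f_i^*)'-T'|\le\eta\varepsilon$$

on it. On every interval these inequalities can be achieved with 1 in place of $\eta$. Since $(f_i^*)'$ is differentiable almost everywhere, almost every point lies in a good interval for all small $\varepsilon$. By dominated convergence, only $o(\varepsilon^{-1})$ intervals fail to be good.

Now repeat the argument of case (ii) with boxes in $(\xi_1,\dots,\xi_q)$, using (2.4) in place of (2.2). A box with all its sides good contributes at most $C$ intervals of length $C\eta\varepsilon^2$. Each of the other $o(\varepsilon^{-q})$ boxes contributes at most $C$ intervals of length $C\varepsilon^2$. Hence $\mathcal H^{k/2}(t(Z))\le C\eta^{k/2}$, and $\eta$ is arbitrary. ∎

When $q$ is large, the $q$ active conditions leave $z$ few degrees of freedom. The difficulty in using this is that degenerate extremal points may move much faster than $z$, so that a small range of $z$ need not confine them to short intervals.

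**LEMMA 3.** *If $d=n+1-q\le k$, then $\mathcal H^{k/s}(t(Z))=0$.*

*Proof.* For $\bar P,\tilde P\in Z$, write $\Delta z=\tilde z-\bar z$, and similarly for other quantities. By (a),

$$Y_i(\bar x_i,\tilde z)-Y_i(\bar x_i,\bar z)\ \ge\ 0\ \ge\ Y_i(\tilde x_i,\tilde z)-Y_i(\tilde x_i,\bar z).\tag{2.5}$$

Given $\delta>0$, it follows that, if $Z$ is confined to a small enough neighborhood of $P^0$, then

$$|u_i(P^0)\cdot\Delta z|\le\delta|\Delta z|,\qquad i=1,\dots,q.\tag{2.6}$$

*Case* (i). The argument here is of the kind used in [3, 10]. Let $\Pi$ be the orthogonal projection onto the $d$-dimensional space perpendicular to the $u_i(P^0)$. For small $\delta$, (2.6) gives $|\Delta z|\le C|\Pi\Delta z|$.

Multiply the first inequality of (2.5) by $\lambda_i(\bar P)$ and sum. This gives $\Delta t\ge-C|\Delta z|^2$, and so $|\Delta t|\le C|\Delta z|^2$ by symmetry. Regarding $\mathbb R^d$ as a subspace of $\mathbb R^k$ and passing to the closure, we obtain a compact set $K\subset\mathbb R^k$ and a function $\psi$ on it with

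$$t(Z)\subset\psi(K),\qquad|\psi(\tilde y)-\psi(\bar y)|\le C|\tilde y-\bar y|^2 .$$

Fix an integer $N$. Consider the cubes of a grid of side $\varepsilon$ which meet $K$, and divide each into $N^k$ equal subcubes. If $K$ meets every subcube, any two points of $K$ in the cube are connected by a chain of at most $CN$ points of $K$, with steps at most $C\varepsilon/N$. Then $\psi$ varies by at most $C\varepsilon^2/N$ in that cube.

Each remaining cube has a subcube inside $\{y\mid 0<\operatorname{dist}(y,K)\le\sqrt k\,\varepsilon\}$, a set whose volume tends to zero. There are therefore $o(\varepsilon^{-k})$ remaining cubes, and $\psi$ varies by at most $C\varepsilon^2$ in each. Hence $\mathcal H^{k/2}(\psi(K))\le CN^{-k/2}$, with $C$ independent of $N$. This proves case (i).

*Case* (ii). We proceed in four steps.

*Step 1: an analytic manifold containing $Z$.* Put

$$U=\operatorname{span}\{u_1,\dots,u_q,\ u_i'\ (i\in D)\}.$$

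After splitting $Z$, there is a set $I\subset D$ such that $u_1,\dots,u_q$ and $u_i'$, $i\in I$, form a basis of $U$ at every point of $Z$. Let $\zeta$ be the map which deletes from $P$ the coordinates $x_j$, $j\in D\setminus I$.

Consider all points $P$, whether in $Z$ or not, at which these vectors form a basis of $U$, $e\in\operatorname{span}\{u_i\}$, and the noninterior $x_i$ have their fixed values. They form an analytic subset of an open set, and hence a countable union of connected analytic manifolds [5]. We can arrange that $\zeta$ has constant rank on each manifold. Indeed, the locus where the rank is not maximal is an analytic subset of lower dimension, and can be decomposed in turn.

We may thus assume that $Z$ lies in one such manifold $V$, near $P^0$. By the rank theorem, after shrinking $V$, there are analytic coordinates $(\sigma,\tau)$ on $V$, ranging over a product of open cubes, in which $\zeta$ is a bi-Lipschitz function of $\sigma$ alone. Let $J\subset D\setminus I$ be the set of $j$ for which $x_j$ is not a function of $\sigma$ alone.

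We claim that $U=U(\sigma)$ does not depend on $\tau$, and that

$$\nabla Y_j(x,z(\sigma))\in U(\sigma)\qquad\text{for all }j\in J,\text{ all }\sigma,\text{ and all }x\text{ near }x_j^0.\tag{2.7}$$

When $\sigma$ is fixed, the only basis vectors which can vary are the $u_j$ with $j\in J$. Their derivatives are multiples of $u_j'$, and so lie in $U$. A frame whose derivatives lie in its own span has constant span, which proves the first assertion.

For $j\in J$, the map $(\sigma,\tau)\mapsto(\sigma,x_j)$ is a submersion somewhere. Hence (2.7) holds on a nonempty open set of pairs $(\sigma,x)$. As it expresses the vanishing of analytic minors, it holds on the whole product of the $\sigma$-cube with an open interval containing $x_j(V)$. This proves the claim.

Fix a closed coordinate cube $Q$ about $P^0$, so small that

$$u_i\ \ (i\notin J),\qquad u_i'\ \ (i\in I),\qquad\nabla Y_j(x_j^0,z)\ \ (j\in J)\tag{2.8}$$

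are independent on $Q$. These vectors depend only on $\sigma$, and by (2.7) they form a basis of $U(\sigma)$. Keeping $Q$ fixed, we confine $Z$ to a neighborhood of $P^0$ in $Q$ where (2.6) holds and $|P-P^0|\le\delta$. The number $\delta$ will be taken small, independently of $\varepsilon$.

*Step 2: a covering of $Z$.* Let $\Pi$ now be the orthogonal projection onto $U(P^0)^\perp$, which has dimension $d-|I|$. For $i\in I$, the equation $Y_i'(x_i,z)=f_i'(x_i)$ gives, on $Z$,

$$|u_i'(P^0)\cdot\Delta z|\le C|\Delta x_i|+C\delta|\Delta z|.$$

Together with (2.6), this bounds $|\Delta z|$ by $C(|\Pi\Delta z|+\sum_{i\in I}|\Delta x_i|)$. For $i\notin D$ we have $|\Delta x_i|\le C|\Delta z|$, either trivially or by the implicit function theorem. Therefore, on $Z$,

$$|\Delta\sigma|\le C|\Delta\zeta|\le C\Big(|\Pi\Delta z|+\sum_{i\in I}|\Delta x_i|\Big).$$

The right side involves exactly $d$ real coordinates. For $\varepsilon\leq 1$ we can thus cover $Z$ by $O(\varepsilon^{-d})$ subsets, called *blocks*, on each of which $\sigma$ varies by at most $\varepsilon$.

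*Step 3: paths between points of a block.* Fix a block and a point $P^*$ in it. The $x_i$ with $i\notin J$ are Lipschitz functions of $\sigma$, so (2.1) applies to them, with Taylor polynomials at $x_i^*$. Put $L=\eta\varepsilon^{s-1}$. Apply Lemma 1 on $Q$, taking for the $F$'s the components of $(\sigma-\sigma^*)/\varepsilon$ and the functions

$$R_i/(\varepsilon L)\ \ (i\notin J),\qquad R_i'/L\ \ (i\notin J,\ i\text{ interior}),\qquad\varepsilon R_i''/L\ \ (i\in I),$$

and taking $W_j=Y_j(x_j^0,z)/L$ for $j\in J$. The block is contained in $S$.

Let $\bar P,\tilde P$ be points of the block lying in the same piece of $S$, and put

$$\Lambda=L+\sum_{j\in J}|Y_j(x_j^0,\tilde z)-Y_j(x_j^0,\bar z)|.$$

Along the path supplied by Lemma 1, each $F$ and each $W_j$ has variation at most $C\Lambda/L$. In particular, $x_i$ has variation at most $C\varepsilon\Lambda/L$ for $i\notin J$. Using (2.2), we obtain

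$$\int|u_i\cdot dz|\le C\varepsilon\Lambda\ \ (i\notin J),\qquad\int|u_i'\cdot dz|\le C\Lambda\ \ (i\in I),\qquad\int|\nabla Y_j(x_j^0,z)\cdot dz|\le C\Lambda\ \ (j\in J).\tag{2.9}$$

Expansion in the basis (2.8) now shows that any continuous vector field $w(\sigma)\in U(\sigma)$ satisfies

$$\Big|\int w\cdot dz\Big|\le C\Lambda\max|w|,\tag{2.10}$$

the maximum being taken along the path.

By (2.7), we may take $w=\nabla Y_j(x,z)-\nabla Y_j(x_j^0,z)$, where $j\in J$ and $x$ is held fixed at $\bar x_j$ or at $\tilde x_j$. Then $|w|\le C\delta$. Hence $Y_j(x_j^0,\tilde z)-Y_j(x_j^0,\bar z)$ is within $C\delta\Lambda$ of each of the two differences in (2.5). One of these is nonnegative and the other nonpositive, so its modulus is at most $C\delta\Lambda$. Thus $\Lambda\le L+C\delta\Lambda$, and for small $\delta$,

$$\Lambda\le2L.\tag{2.11}$$

*Step 4: the variation of the error.* With $\bar\lambda_i=\lambda_i(\bar P)$, take

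$$w(\sigma)=e-\sum_{i\notin J}\bar\lambda_iu_i(\sigma)-\sum_{j\in J}\bar\lambda_j\nabla Y_j(\bar x_j,z(\sigma)).$$

This field lies in $U(\sigma)$, vanishes at $\bar\sigma$ by (b), and has a uniformly bounded Lipschitz constant. Since the path stays in $S$, we have $|w|\le C\varepsilon$ along it. Integrating $dt=e\cdot dz$ gives

$$\tilde t-\bar t=\int w\cdot dz+\sum_{i\notin J}\bar\lambda_i\int u_i\cdot dz+\sum_{j\in J}\bar\lambda_j\big[Y_j(\bar x_j,\tilde z)-Y_j(\bar x_j,\bar z)\big].$$

The first two terms are $O(\varepsilon L)$ by (2.9)–(2.11), and the last is nonnegative by (2.5). Hence $\tilde t-\bar t\ge-C\eta\varepsilon^s$. Interchanging the two points, we get $|\tilde t-\bar t|\le C\eta\varepsilon^s$.

There are $O(\varepsilon^{-k})$ blocks, each divided into at most $C$ pieces. As in Lemma 2, it follows that $\mathcal H^{k/s}(t(Z))=0$. ∎

*Proof of Theorem 1.* The integers $q$ and $n+1-q$ cannot both exceed $k$. Each of the sets $Z$ is therefore covered by Lemma 2 or by Lemma 3. ∎

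*Remark.* Suppose that $n\le4$, or that $f$ and the $g_j$ belong to $C^k$. Then $\|r\|$ is constant on every connected set of stationary points, since the image of such a set is an interval of measure zero. The number of constraints plays no part in this.

## 3. THE UNCONSTRAINED PROBLEM

We next show that the number $k$ cannot be lowered, even when there are no constraints. The device of adding Cantor sets of critical values is known from counterexamples to Sard's theorem; see Grinberg [11], Bates and Norton [4], and Ferrera [8]. What is needed here is an analytic family on a connected interval which performs the addition.

**THEOREM 2.** *Let $n\ge3$, $k=\lfloor(n+1)/2\rfloor$ and $\Omega=\mathbb R^n$, and let $E_w$ be the set of errors of the weak local best approximations. There is a polynomial $\phi(x,\alpha)$ with the following properties.*

(i) *If $n\ge5$, there is an $f$, belonging to $C^\mu[a,b]$ for every real $\mu<k$, for which $E_w$ contains an interval.*

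(ii) *For every integer $s\ge k$, there is an $f\in C^s[a,b]$ for which $E_w$ has Hausdorff dimension $k/s$.*

*Moreover,*

(iii) *if $n$ is even, there are an infinitely differentiable family with $n$ parameters and an $f\in C^k[a,b]$ for which $E_w$ contains an interval.*

*Proof.* Construct a Cantor set $K\subset[0,1]$ by removing, at stage $j$, a central open interval of length $2^{-j}j^{-2}$ from each of the $2^{j-1}$ intervals present. The total length removed is $\pi^2/12<1$.

By mollification, choose $\beta_j\in C^\infty(\mathbb R)$ equal to 0 near each left interval and to 1 near each right interval produced at stage $j$, with $\|\beta_j\|_{C^\mu}\le C_\mu(2^jj^2)^\mu$ for all $\mu\ge0$. For a set $A=\{a_1<a_2<\cdots\}$ of positive integers, put

$$h_A=\sum_j2^{-a_j}\beta_j,\qquad\Gamma(A)=\Big\{\sum_j\epsilon_j2^{-a_j}\ \Big|\ \epsilon_j\in\{0,1\}\Big\}.$$

Then $h_A(K)=\Gamma(A)$. If $\mu\ge1$ and

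$$\sum_j2^{\mu j-a_j}j^{2\mu}<\infty,\tag{3.1}$$

then $h_A\in C^\mu$ and $h_A'=0$ on $K$.

We may take $[a,b]=[0,2k-1]$. For distinct $\xi_1,\dots,\xi_k$, let $\omega(x)=\prod(x-\xi_i)$ and $\Theta=\prod_{i<j}(\xi_j-\xi_i)^3$. Let $H_i$ be the polynomial of degree at most $2k-1$ with $H_i(\xi_j)=\delta_{ij}$ and $H_i'(\xi_j)=0$. In terms of the Lagrange polynomials $l_i$,

$$H_i=\big(1-2l_i'(\xi_i)(x-\xi_i)\big)l_i^2.$$

Thus $\Theta H_i$ is a polynomial in $(x,\xi)$. Also $\sum H_i=1$. Define

$$\phi(x,\alpha)=\gamma_0\,\omega(x)^2+\sum_{i=1}^k\gamma_i\,\Theta H_i(x),\qquad\gamma_k=-\gamma_1-\dots-\gamma_{k-1}.\tag{3.2}$$

If $n=2k-1$, the parameters are $\xi_1,\dots,\xi_k,\gamma_1,\dots,\gamma_{k-1}$, and $\gamma_0=1$. If $n=2k$, then $\gamma_0$ is a parameter as well.

Identically in $\alpha$, we have $\sum_i\phi(\xi_i,\alpha)=0$ and $\phi'(\xi_i,\alpha)=0$. Differentiating the first identity and using the second gives

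$$\sum_{i=1}^kv_0(\xi_i,\alpha)=0.\tag{3.3}$$

Since $k\ge2$, the derivatives with respect to $\gamma_1,\dots,\gamma_{k-1}$ show that no $v_0(\xi_i,\alpha)$ vanishes when the $\xi_i$ are distinct.

Let $A_1,\dots,A_k$ be disjoint sets satisfying (3.1) for some $\mu\ge2$. Using smooth cutoff functions, form a function $h$ which equals $h_{A_i}(x-2i+2)$ near $[2i-2,2i-1]$ for each $i$. It is as smooth as the $h_{A_i}$. Put $f=M+\kappa h$, with positive constants $M,\kappa$ to be chosen.

Take any $\xi_i\in K+2i-2$ and, if $n$ is even, any $\gamma_0\in[1,2]$. Set

$$\bar h=\frac1k\sum_ih(\xi_i),\qquad\gamma_i=\kappa\,\big(h(\xi_i)-\bar h\big)/\Theta,\quad i=1,\dots,k.$$

These $\gamma_i$ have sum zero, and

$$r=M+\kappa\bar h-\gamma_0\omega^2+\kappa\rho,\qquad\rho=h-\sum_ih(\xi_i)H_i .$$

Both $\rho$ and $\rho'$ vanish at every $\xi_i$. The $\xi_i$ are at least a unit distance apart, so $\rho''$ is bounded independently of their choice. Hence

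$$|\rho(x)|\le C\min_i|x-\xi_i|^2\le C\omega(x)^2.$$

Choose $\kappa$ so small that $\kappa|\rho|\le\frac12\omega^2$, and then $M$ so large that $r>0$, for all the above choices of $\xi$ and $\gamma_0$. Then $\|r(\alpha)\|=M+\kappa\bar h$ and $B_0=\{\xi_1,\dots,\xi_k\}$. By (3.3) and Remark 1, $\alpha$ is a weak local best approximation. Consequently

$$E_w\supset M+\frac\kappa k\,\Gamma(A_1\cup\dots\cup A_k).\tag{3.4}$$

For (i), let $A_i=\{i,i+k,i+2k,\dots\}$. Then (3.1) holds for every $\mu<k$, including $\mu=2$, and $\Gamma(\bigcup A_i)=[0,1]$.

For (ii), let $b_1<b_2<\cdots$ be the positive integers which are not squares, so that $b_l\ge l+\sqrt l-1$. Let $A_i=\{b_i,b_{i+s},b_{i+2s},\dots\}$. Its $j$th element is at least $s(j-1)+\sqrt j$, so (3.1) holds with $\mu=s$. The union of the $A_i$ has density $k/s$, and the Hausdorff dimension of $\Gamma(A)$ equals the lower density of $A$ [6, Chap. 1]. Thus (3.4) gives $\dim E_w\ge k/s$, and Theorem 1 gives the reverse inequality.

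For (iii), use the sets of (ii) with $s=k$, and let $A_0$ be the set of squares. By (3.1), $h_{A_0}\in C^\infty$. Replace $\phi$ by

$$\phi-\frac\kappa k\,h_{A_0}(\gamma_0-1),$$

and take $\gamma_0\in K+1$. At these points $v_0$ is unchanged, while $r$ is increased by a constant which may be any element of $(\kappa/k)\Gamma(A_0)$. Since $A_0,\dots,A_k$ partition the positive integers, $E_w\supset[M,M+\kappa/k]$. ∎

*Remark.* With $n=4$, part (iii) gives a $C^\infty$ family and a $C^2$ function whose weak local best errors fill an interval. By Theorem 1, no analytic family with four parameters can do this for any continuous function.

## 4. THE EQUALITY CONSTRAINT PROBLEM

Suppose finally that $\Omega=\{\alpha\in G\mid p_j(\alpha)=0,\ j=1,\dots,m\}$, where $m<n$ and the $p_j$ are analytic and independent of $x$. The part of $\Omega$ where their Jacobian matrix has rank $m$ is covered by countably many analytic graphs over open subsets of $\mathbb R^{n-m}$.

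On each graph, [1, Lemma 1] identifies the weak local best approximations with those of an unconstrained problem in $n-m$ parameters, whose family is again analytic. Applying Theorem 1 to each of these problems, we obtain the following result.

**THEOREM 3.** *Let $\phi$ and $p_1,\dots,p_m$ be analytic, with $m<n$, and let $k=\lfloor(n-m+1)/2\rfloor$. Let $E_w$ be the set of errors of those weak local best approximations at which the Jacobian matrix of the constraints has rank $m$. Then $\mathcal H^{k/2}(E_w)=0$ for every continuous $f$, and $\mathcal H^{k/s}(E_w)=0$ if $f\in C^s[a,b]$ for an integer $s\ge2$. In particular, $E_w$ has Lebesgue measure zero if $n-m\le4$ or if $f\in C^k[a,b]$.*

The smoothness condition is needed even for a linear family with a single constraint.

**EXAMPLE.** Let $k\ge3$, and take $f$ from Theorem 2(i) for $2k-1$ parameters. We approximate $f-x^{2k}$ by polynomials $u$ of degree less than $2k$, so that now $n=2k$. Let $G$ be the open set of those $u$ for which $x^{2k}+u$ has $k$ nondegenerate local minima $\xi_1,\dots,\xi_k$. Impose the constraint that the values at these minima have sum zero. This constraint is analytic on $G$, and its differential is the sum of the evaluation functionals at the $\xi_i$.

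If $\kappa$ is small enough, all the approximations constructed in the proof of Theorem 2(i) have $\phi''(\xi_i,\alpha)>0$. Hence $u=\phi(\cdot,\alpha)-x^{2k}$ is feasible. The error rows at $u$ add up to the differential of the constraint, and none of them is a multiple of it, since the evaluation functionals are independent. By [1, Theorem 4], all these $u$ are weak local best approximations, and their errors fill an interval. For $k=3$, this happens in approximation by quintic polynomials subject to one analytic equation.
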